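# On the Life Span of the Maximum Principle for the FitzHugh–Nagumo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental solution $K_0$ of the linear FitzHugh–Nagumo system in $\mathbb R^n$ is estimated from below. For $n\le3$ an optimal Gaussian lower bound holds up to the time $T_n$ at which the explicit function $K_0(0,t)$ first becomes negative, and the parameters for which $T_n=\infty$ are determined. For $n\ge4$ the kernel takes negative values at every time. For the piecewise linear kinetics and $n\le2$, $T_n$ is the exact time up to which all bounded subthreshold stimuli of a resting medium have a unique response. On any longer interval there are smooth non-positive data for which both uniqueness and continuous dependence fail. For smooth kinetics with arbitrary applied currents, the exact life span of the comparison principle is obtained.

Keywords: *Parabolic systems. Fundamental solutions. Maximum principles. Non-uniqueness.*

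## 1. Introduction

A standard description of excitable media [3, 4] couples a diffusing potential $u$ with a recovery variable $v$ that does not diffuse:

$$
\begin{cases} u_t=\varepsilon\Delta u-v+f(u),\\ v_t=bu-\beta v,\end{cases}\qquad (\varepsilon>0,\ b>0,\ \beta\ge0). \tag{1.1}
$$

The usual kinetics are the cubic

$$
f(u)=u(a-u)(u-1)\qquad(0<a<1) \tag{1.2}
$$

and McKean's caricature [5, 6], built on the unit step $\eta$:

$$
f(u)=\eta(u-a)-u\qquad(0<a<1). \tag{1.3}
$$

De Angelis and Renno [1, 2] computed, on the line, the kernels $K_0,K_1,K_2$ of the linear part of (1.1). They showed that $K_0$ shares the smoothness and the Gaussian upper bound of the heat kernel, and they deduced a priori estimates. For (1.3), with the step treated as a constant equal to $0$ or $1$, they obtained a unique explicit solution [1, Theorem 2.3]. This leaves two questions. How far does the analogy with the heat kernel extend to positivity? And, for data below the threshold, how long does the explicit solution remain the unique solution of the discontinuous problem?

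Since (1.1) is not cooperative, it is usually studied through invariant regions [7, 8] or coupled upper and lower solutions [9]. The comparison method of [10] for equations with memory covers (1.1) only when the sign of the coupling is reversed. Positivity theorems for non-cooperative systems are known in the elliptic and the mixed parabolic–elliptic cases [11]–[13]; the inequality in Theorem 2.2 (ii) below already occurs, for a stationary problem, in [11]. Positivity in at most three dimensions is also known for viscoelastic and telegraph equations [14, 15]. Those results concern kernels that keep their sign forever, which is not the case for (1.1) when recovery is slow.

As for (1.3), data that lie on the threshold of a discontinuous source can produce several solutions [16, 17]. Without diffusion, the branching of an orbit tangent to a discontinuity is classical [18].

The purpose of this note is to show that both questions are answered by one explicit time, for all values of the parameters. The main tool is an identity, (3.3), which links the first and the last of the three kernels of [1] and forces $K_0$ to lose its sign first at the origin. To my knowledge the identity, the exact time, and the example that attains it are new.

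## 2. Statement of the problem and results

After rescaling $x$ one has $\varepsilon=1$. For $0<T<\infty$ let $\Omega_T=\mathbb R^n\times(0,T]$, and denote by $\mathcal P_0$ the initial value problem with bounded continuous data $(u_0,v_0)$. A *solution* is a bounded continuous pair on $\overline\Omega_T$ that takes the data and satisfies the equations in the sense of distributions.

For $k\in\mathbb R$ and a bounded measurable source $F$, consider

$$
u_t-\Delta u+ku+v=F,\qquad v_t+\beta v-bu=0. \tag{2.1}
$$

The kinetics (1.2) correspond to $k=a$, $F=u^2(a+1-u)$, and (1.3) to $k=1$, $F=\eta(u-a)$. With $J_1$ the Bessel function, put

$$
g(x,t)=\frac{e^{-kt-|x|^2/4t}}{(4\pi t)^{n/2}},\qquad
j(y,t)=e^{-\beta(t-y)}\,\frac{J_1\big(2\sqrt{by(t-y)}\big)}{\sqrt{by(t-y)}} .
$$

The function $j$ is continuous for $0\le y\le t$, with $|j|\le1$ and $j(0,t)=e^{-\beta t}$. Two of the kernels of [1], written in dimension $n$, are

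$$
K_0=g(x,t)-b\int_0^t y\,j(y,t)\,g(x,y)\,dy,\qquad
K_2=\int_0^t(t-y)\,j(y,t)\,g(x,y)\,dy. \tag{2.2}
$$

Termwise integration gives, for $p>0$,

$$
\int_0^\infty e^{-p\tau}\sqrt{c/\tau}\,J_1(2\sqrt{c\tau})\,d\tau=1-e^{-c/p},\qquad
\int_0^\infty e^{-p\tau}\sqrt{\tau/c}\,J_1(2\sqrt{c\tau})\,d\tau=\frac{e^{-c/p}}{p^2}.
$$

Taking $c=by$ and $p=s+\beta$, one finds the Fourier–Laplace transforms, for large $s$:

$$
\tilde K_0=\Big(s+k+|\xi|^2+\frac b{s+\beta}\Big)^{-1},\qquad \tilde K_2=\frac{\tilde K_0}{(s+\beta)^2}. \tag{2.3}
$$

The remaining kernel $K_1$ is defined by the first of the following formulae, and the second follows from (2.3). For $x\ne0$,

$$
K_1=\int_0^te^{-\beta(t-\tau)}K_0(x,\tau)\,d\tau,\qquad
K_2=\int_0^t(t-\tau)e^{-\beta(t-\tau)}K_0(x,\tau)\,d\tau. \tag{2.4}
$$

Let $*$ denote convolution in $x$, and $\otimes$ convolution in $(x,t)$. By (2.3), $K_0=g-b\,g\otimes K_1$. Hence, as in [1, 2], problem (2.1) is solved by

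$$
u=K_0*u_0-K_1*v_0+K_0\otimes F,\qquad v=v_0e^{-\beta t}+b\int_0^te^{-\beta(t-\tau)}u\,d\tau. \tag{2.5}
$$

This solution is unique, by uniqueness for the heat equation and Gronwall's lemma.

For $n\le3$ the kernel $K_0$ is continuous for $t>0$, also at $x=0$. Define

$$
h_n(t)=K_0(0,t),\qquad T_n=T_n(k)=\inf\{t>0:\ h_n(t)<0\}, \tag{2.6}
$$

with $\inf\emptyset=\infty$. For $n\ge4$ set $T_n=0$.

**Theorem 2.1** – *If $n\le3$, then $T_n>0$, and for every finite $t\in(0,T_n]$ and $x\neq0$ one has*

$$
0\le h_n(t)\,e^{-|x|^2/4t}<K_0(x,t)<g(0,t)\,e^{-|x|^2/4t}. \tag{2.7}
$$

*Neither $h_n(t)$ nor $g(0,t)$ can be improved. If $n\ge4$, then $K_0(x,t)\to-\infty$ as $x\to0$, for every $t>0$. Thus, in every dimension, $K_0\ge0$ in $\Omega_T$ if and only if $T\le T_n$.*

To evaluate $T_n$, let $\delta=\beta-k$ and let $\mu_1,\mu_2$ be the roots of $\mu^2-\delta\mu+b=0$. Let $\chi$ solve

$$
\chi''-\delta\chi'+b\chi=0,\qquad \chi(0)=0,\quad \chi'(0)=1.
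$$

By (2.3) at $\xi=0$,

$$
m_0(t):=\int K_0\,dx=e^{-\beta t}\chi'(t),\qquad m_1(t):=\int K_1\,dx=e^{-\beta t}\chi(t). \tag{2.8}
$$

The time $T_0=\inf\{t>0: m_0(t)<0\}$ is the analogue of $T_n$ without diffusion. Write $(c)_l=c(c+1)\cdots(c+l-1)$ and $(c)_0=1$.

**Theorem 2.2** – *Let $1\le n\le3$.*

*(i) One has $h_n=(4\pi t)^{-n/2}e^{-\beta t}H_n(t)$, where*

$$
H_n(t)=\sum_{i,l\ge0}\frac{(\delta t)^i(-bt^2)^l}{i!\;l!\;(i+l+1-n/2)_l}. \tag{2.9}
$$

*In particular $H_2=e^{\mu_1t}+e^{\mu_2t}-1$.*

*(ii) $T_n=\infty$ if and only if $\beta\ge k+2\sqrt b$. Otherwise $0<T_3<T_2<T_1<T_0<\infty$.*

*(iii) If $k>\beta$ are fixed and $b\to0$, then $T_n\sim(k-\beta)^{-1}\log(1/b)$.*

For example, when $\beta=k$ one has $\sqrt b\,T_0=\pi/2$ and $\sqrt b\,T_2=\pi/3$. Numerically, $\sqrt b\,T_1\approx1.32$ and $\sqrt b\,T_3\approx0.72$.

The next theorem concerns the discontinuous problem. The convention $\eta(0)=0$ is adopted, but any value in $[0,1]$ gives the same conclusions (Remark 4.1).

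**Theorem 2.3** – *Let $f$ be given by (1.3), and let $T_n=T_n(1)$.*

*(i) Let $n\le3$. Then $\mathcal P_0$ has a solution in every $\Omega_T$. If $\sup u_0<a$, $v_0\ge0$ and $T\le T_n$, the solution is unique, and it is the explicit one:*

$$
u=K_0*u_0-K_1*v_0<a.
$$

*(ii) Let $n\le2$, $\beta<1+2\sqrt b$ and $T>T_n$. There is a function $u_0\le0$ such that $\mathcal P_0$ with data $(u_0,0)$ has two different solutions in $\Omega_T$. It can be chosen in $C_c^\infty(\mathbb R^n)$, or else as a trigonometric polynomial.*

*(iii) For the function $u_0$ of (ii) there are a point $P\in\Omega_T$ and a constant $c>0$ such that every solution with data $(Au_0,0)$ satisfies*

$$
u(P)<a\quad\text{if } 0\le A<1,\qquad\qquad u(P)\ge a+c\quad\text{if } A>1 .
$$

So, on the line, the uniqueness theorem of [1] extends to the discontinuous problem, for all the subthreshold data in (i), exactly up to the time $T_1$. It extends to all times if and only if $\beta\ge1+2\sqrt b$. By (iii), no rule for selecting one solution can restore continuous dependence beyond $T_1$. No bound on the size of $u_0$ is asserted in (ii).

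## 3. Lower bounds for the fundamental solution

**Proof of Theorem 2.1** – Let $n\ge4$ and fix $t$. Choose $y_0\in(0,t)$ such that $j\ge e^{-\beta t}/2$ on $[0,y_0]$. By monotone convergence,

$$
\int_0^{y_0}y^{1-n/2}e^{-|x|^2/4y}\,dy\to\infty\qquad\text{as } x\to0 .
$$

The rest of $K_0$ in (2.2) remains bounded, and so $K_0\to-\infty$.

From now on $n\le3$. The substitution $y=\theta t$ in (2.2) gives

$$
\Big|\frac{K_0}{g}-1\Big|\le b\,t^2e^{|k|t}\int_0^1\theta^{1-n/2}\exp\Big[-\frac{|x|^2}{4t}\Big(\frac1\theta-1\Big)\Big]d\theta. \tag{3.1}
$$

The integral is bounded, and it tends to $0$ as $|x|^2/t\to\infty$. Hence $|K_0|\le Cg$ in each $\Omega_T$, and there are $\tau_0>0$ and $R=R(T)$ such that

$$
\tfrac12\,g\le K_0\le2g\qquad\text{if } t\le\tau_0,\quad\text{or if } |x|\ge R \text{ and } t\le T. \tag{3.2}
$$

Now apply the Galilean operator $2t\nabla+x$ of the heat equation. One has

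$$
(2t\nabla+x)\,g(x,y)=-x\,\frac{t-y}{y}\,g(x,y).
$$

This vanishes for $y=t$, and it turns the first integrand of (2.2) into $-x$ times the second. Therefore, for $r=|x|>0$,

$$
2t\nabla K_0+xK_0=b\,x\,K_2,\qquad\text{that is,}\qquad
\partial_r\big(e^{r^2/4t}K_0\big)=\frac{br}{2t}\,e^{r^2/4t}K_2. \tag{3.3}
$$

By (2.4), the right side is a positively weighted integral of earlier values of $K_0$. This permits a continuation argument.

Let $T'$ be the supremum of those $T$ for which $K_0\ge0$ in $\Omega_T$. Then $\tau_0\le T'\le T_n$. Suppose that $T'<T_n$, and take $R=R(T'+1)$. For $0<|x|\le R$ and $T'\le t\le T'+1$, split the integral for $K_2$ in (2.4) into three parts:

- the interval $[\tau_0/4,\tau_0/2]$ contributes at least a constant $c>0$, by (3.2);
- the rest of $(0,T']$ gives a non-negative contribution;
- the interval $[T',t]$ contributes at least $-C(t-T')^2$, because $K_0$ is bounded there.

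So there is $\vartheta\in(0,1)$, with $T'+\vartheta<T_n$, such that $K_2>0$ for $0<|x|\le R$ and $T'\le t\le T'+\vartheta$. For these $t$, (3.3) yields

$$
K_0(x,t)\ge h_n(t)e^{-|x|^2/4t}\ge0\qquad(|x|\le R).
$$

For $|x|\ge R$ the kernel is positive by (3.2). This contradicts the definition of $T'$. Hence $T'=T_n$.

It follows from (2.4) and (3.2) that $K_1$ and $K_2$ are positive for $x\ne0$ and $0<t\le T_n$. By (3.3), $e^{r^2/4t}K_0$ is then strictly increasing in $r$. Its value at $r=0$ is $h_n(t)$, and by (3.1) its limit at infinity is $g(0,t)$. This proves (2.7) and the optimality of both factors. ∎

**Proof of Theorem 2.2** – (i) At $x=0$, (2.2) and the series of $J_1$ give

$$
H_n=e^{\delta t}+t^{n/2}\sum_{l\ge1}\frac{(-b)^l}{l!\,(l-1)!}\int_0^te^{\delta y}\,y^{\,l-n/2}(t-y)^{l-1}dy .
$$

Expand $e^{\delta y}$ and use

$$
\int_0^ty^{\,i+l-n/2}(t-y)^{l-1}dy=\frac{(l-1)!\;t^{\,i+2l-n/2}}{(i+l+1-n/2)_l}.
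$$

All the series converge absolutely, and (2.9) follows.

For $n=2$ and $m=i+2l\ge1$ one has $1/(i+l)_l=(i+l-1)!/(m-1)!$. So the coefficient of $t^m$ in $H_2$ is $1/(m-1)!$ times the coefficient of $\zeta^m$ in

$$
-\log(1-\delta\zeta+b\zeta^2)=-\log(1-\mu_1\zeta)-\log(1-\mu_2\zeta).
$$

It therefore equals $(\mu_1^m+\mu_2^m)/m!$, as claimed.

(ii) By (2.2), integrating the kernel of dimension $n+1$ over one coordinate gives the kernel of dimension $n$. Put $h_0=m_0$. For $n=0,1,2$, Theorem 2.1 then shows that $h_n>0$ for $0<t\le T_{n+1}$. Consequently $T_n\ge T_{n+1}$, with strict inequality when $T_{n+1}$ is finite.

If $|\delta|<2\sqrt b$, then $\chi'$ oscillates. If $\delta\le-2\sqrt b$, then $\chi$ is positive for small $t$ and tends to $0$ at infinity. In both cases $\chi'$ takes negative values, and so $T_0<\infty$.

It remains to show that $H_3>0$ when $\delta\ge2\sqrt b$. Since $(-\frac12)_{i+2l}=(-\frac12)_{i+l}\,(i+l-\frac12)_l$, formula (2.9) and the binomial series give

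$$
H_3(t)=\sum_{m\ge0}\frac{c_m\,t^m}{(-\frac12)_m},\qquad\text{where}\qquad\sum_{m\ge0}c_m\zeta^m=\sqrt{1-\delta\zeta+b\zeta^2}.
$$

Put $D=\delta^2/4-b\ge0$, and write $\sqrt{1-X}=1-\sum_{q\ge1}\gamma_qX^q$, where every $\gamma_q$ is positive. The radicand equals $(1-\delta\zeta/2)^2-D\zeta^2$, so that

$$
\sqrt{1-\delta\zeta+b\zeta^2}=1-\frac{\delta\zeta}2-\sum_{q\ge1}\frac{\gamma_q\,D^q\,\zeta^{2q}}{(1-\delta\zeta/2)^{2q-1}} .
$$

Thus $c_m\le0$ for all $m\ge1$. Also $(-\frac12)_m<0$ for these $m$. Hence $H_3\ge1+\delta t>0$.

(iii) Here $\delta<0$. For small $b$ the roots satisfy $\mu_2<\mu_1<0$, with $\mu_2\to\delta$ and $\mu_1=b/\mu_2$. Therefore

$$
T_0=\frac{\log(\mu_2^2/b)}{\mu_1-\mu_2}\sim\frac{\log(1/b)}{|\delta|}.
$$

On the other hand $H_3(T_3)=0$ and $|j|\le e^{-\beta(t-y)}$. So (2.2) gives

$$
e^{\delta T_3}\le b\,T_3^{3/2}\int_0^\infty y^{-1/2}e^{\delta y}\,dy\le C\,b\,T_0^{3/2}.
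$$

Hence $|\delta|\,T_3\ge(1-o(1))\log(1/b)$, and (iii) follows from (ii). ∎

## 4. The piecewise linear case

In this section $k=1$, $n\le3$, and $z=K_0*u_0-K_1*v_0$ denotes the potential of the linear problem with $F=0$.

**Lemma 4.1** – *If $\sup_{\overline\Omega_T}z<a$, then $u=z$ gives the only solution of $\mathcal P_0$ in $\Omega_T$.*

**Proof** – Clearly $z$ gives a solution. If a solution $u$ agrees with $z$ up to a time $t_0\ge0$, then (2.5) implies $|u-z|\le C(t-t_0)$ afterwards. So $u<a$, and hence $u=z$, on a further interval whose length does not depend on $t_0$. ∎

**Lemma 4.2** – *Let $\vartheta=\min(1,T_n)$. Let $E\subset\Omega_\vartheta$ be a measurable set, possibly empty, on which $z+K_0\otimes\mathbf 1_E>a$. Then $\mathcal P_0$ has a solution, defined for all $t>0$, with $u>a$ on $E$.*

**Proof** – In $\Omega_\vartheta$ define

$$
E_0=E,\qquad u^i=z+K_0\otimes\mathbf 1_{E_i},\qquad E_{i+1}=\{u^i>a\}.
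$$

By hypothesis $E_0\subset E_1$. Since $K_0\ge0$ in $\Omega_\vartheta$, both $E_i$ and $u^i$ increase with $i$. Put $E_\infty=\bigcup E_i$. The limit $u=z+K_0\otimes\mathbf 1_{E_\infty}$ is bounded and continuous, and $\{u>a\}=E_\infty$. So $u$, with $v$ given by (2.5), solves $\mathcal P_0$ in $\Omega_\vartheta$. To continue it, repeat the construction with $E=\emptyset$ from the times $\vartheta,2\vartheta,\dots$ ∎

The example requires a linear solution that reaches the threshold soon after $T_n$, and does so with zero time derivative. A concentrated negative stimulus produces a rebound. A second negative stimulus, distant and much stronger, arrives just in time to turn the rebound back.

**Lemma 4.3** – *Let $T_n<T$. There are a time $t_2$ with $T_n<t_2<\min(T,2T_n)$ and a function $u_0\le0$ such that $z=K_0*u_0$ is smooth and*

$$
z\le a\ \text{ in }\overline\Omega_{t_2},\qquad z(x_*,t_*)=a\ \text{ for some } x_* \text{ and some } t_*\in(T_n,t_2). \tag{4.1}
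$$

*The function $u_0$ can be taken in $C_c^\infty$, or as a trigonometric polynomial.*

**Proof** – Let $R=R(T)$ be as in (3.2), and let $B=\{|x|\le R+1\}$. Call a *bump* a smooth function $\psi\ge0$, $\psi\not\equiv0$, supported in the unit ball. By (2.7) and (3.2), $K_0*\psi$ is positive for $0<t\le T_n$, and also for $x\notin B$, $0<t\le T$.

Fix a bump $\psi_1$ and put $w_1=K_0*\psi_1$. By continuity and the compactness of $B$, there is $t_2\in(T_n,\min(T,2T_n))$ such that $w_1>0$ in all of $\Omega_{t_2}$.

By (2.6) there is $t_1\in(T_n,t_2)$ with $h_n(t_1)<0$. Choose a bump $\psi_0$ so concentrated at the origin that $w_0=K_0*\psi_0$ satisfies $w_0(0,t_1)<0$.

Fix $\bar t\in(t_1,t_2)$ and a unit vector $\mathbf e$. For large $L$ put

$$
\psi=\psi_0+e^{L^2/4\bar t}\,\psi_1(\cdot-L\mathbf e),\qquad
w=K_0*\psi=w_0+e^{L^2/4\bar t}\,w_1(\cdot-L\mathbf e,\cdot).
$$

By (3.2), uniformly for $x\in B$ and for $t=t_1,t_2$,

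$$
\log w_1(x-L\mathbf e,t)=-\frac{L^2}{4t}+O(L).
$$

As $L\to\infty$, the second term of $w$ therefore tends to $0$ at time $t_1$ and to $+\infty$ at time $t_2$, uniformly on $B$. For large $L$ one obtains

$$
w\ge0\ \text{ for } t\le T_n,\qquad w(0,t_1)<0,\qquad w(\cdot,t_2)>0\ \text{ on }\mathbb R^n. \tag{4.2}
$$

Moreover $w\ge0$ for $x\notin B$, $t\le t_2$. So $-w$ attains a positive maximum $M$ on $\overline\Omega_{t_2}$, at a time strictly between $T_n$ and $t_2$. Then $u_0=-(a/M)\psi$ satisfies (4.1).

For the trigonometric version, first sum the translates of $\psi$ over the lattice $\ell\mathbb Z^n$. Because $w$ has Gaussian decay, (4.2) persists for large $\ell$. By periodicity $w(\cdot,t_2)$ now has a positive minimum. Next replace the periodic function by a Fejér mean of high order. These means are non-negative and converge uniformly, so (4.2) persists again. The maximum of $-w$ is attained by periodicity, and one normalizes as before.

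In both cases $z$ is smooth. Indeed, for $F=0$ the quantity $|\hat u|^2+|\hat v|^2/b$ is non-increasing along each Fourier mode of (2.1), and each time derivative costs only a polynomial factor in $\xi$. ∎

**Proof of Theorem 2.3** – (i) Existence follows from Lemma 4.2 with $E=\emptyset$. For $t\le T_n$ one has $0\le K_0\le g$ and $K_1\ge0$. Under the hypotheses on the data, this gives $z\le\max(\sup u_0,0)<a$, and Lemma 4.1 applies.

(ii) Take $u_0$ from Lemma 4.3. Since $z\le a$, the function $z$ gives a solution up to the time $t_2$. Lemma 4.2 continues it beyond $t_2$. This is the first solution.

For the second one, put $\tau=t-t_*$ and consider, for small $\rho>0$, the compact paraboloid

$$
E=\{(x,t):\ 0\le\tau\le\rho^2,\ \ |x-x_*|\le\rho\sqrt\tau\,\}.
$$

Require $\rho^2<\min(\frac12,\tau_0,t_2-t_*)$. The smooth function $z$ has an interior maximum at $(x_*,t_*)$, with respect to both space and time. So, with $C$ independent of $\rho$,

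$$
z\ge a-C\big(|x-x_*|^2+\tau^2\big)\ge a-2C\rho^2\tau\qquad\text{on } E. \tag{4.3}
$$

Let $(x,t)\in E$ with $\tau>0$, and let $\rho^2\tau\le y\le\tau/2$. The section of $E$ at time $t-y$ contains a ball of radius $\rho\sqrt{\tau/2}$. Each point $x'$ of this section satisfies $|x-x'|^2\le4\rho^2\tau\le4y$. By (3.2),

$$
K_0(x-x',y)\ge\tfrac12e^{-2}(4\pi y)^{-n/2}.
$$

The other values of $y\in(0,\tau)$ contribute non-negatively to $K_0\otimes\mathbf 1_E$. Hence, with $\kappa>0$ depending only on $n$,

$$
(K_0\otimes\mathbf 1_E)(x,t)\ge\kappa\,(\rho^2\tau)^{n/2}\int_{\rho^2\tau}^{\tau/2}y^{-n/2}dy
=\kappa\,\rho^2\tau\int_1^{1/(2\rho^2)}\theta^{-n/2}d\theta. \tag{4.4}
$$

Since $n\le2$, the last integral diverges as $\rho\to0$. By (4.3) and (4.4), one can fix $\rho$ so small that

$$
z>0\qquad\text{and}\qquad z+K_0\otimes\mathbf 1_E\ge a+\rho^2\tau\qquad\text{on } E. \tag{4.5}
$$

Follow the first solution up to the time $t_*$. From there apply Lemma 4.2, with initial time $t_*$, to the set $E\cap\{\tau>0\}$. The resulting solution exceeds $a$ on that set, while the first solution does not. So the two differ in $\Omega_T$.

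(iii) Let $P=(x_*,t_*+\rho^2)$, and let $u$ be any solution with data $(Au_0,0)$. If $0\le A<1$, then $Az\le Aa<a$ up to the time $t_2$, and Lemma 4.1 gives $u(P)<a$.

Let $A>1$. By (i), the source $\eta(u-a)$ vanishes for $t\le T_n$. Since $t_2<2T_n$, for $t\le t_2$ the formula

$$
u=Az+K_0\otimes\eta(u-a) \tag{4.6}
$$

involves the kernel only at times less than $T_n$, where it is non-negative.

Suppose that the compact set $E\cap\{u\le a\}$ is not empty, and let $Q$ be one of its earliest points. Before the time of $Q$ one has $\eta(u-a)\ge\mathbf 1_E$. By (4.5) and (4.6),

$$
u(Q)\ge Az(Q)+(K_0\otimes\mathbf 1_E)(Q)\ge a+(A-1)z(Q)>a,
$$

which is a contradiction. So $u>a$ on $E$. Now (4.5) and (4.6) give $u(P)\ge a+\rho^4$. ∎

**Remark 4.1** – For any solution with $\eta(0)=0$, the set $Z=\{u=a\}$ has measure zero. Indeed $u\in W^{2,1}_{2,\mathrm{loc}}$ by parabolic regularity, so $u_t=\Delta u=0$ almost everywhere on $Z$. The first equation then gives $v=-a$ almost everywhere on $Z$. But $v_t=(b+\beta)a>0$ on $Z\cap\{v=-a\}$, so this set meets each line $x=\text{const}$ in isolated points.

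The solutions constructed above are therefore solutions for every choice of $\eta(0)\in[0,1]$. Lemma 4.1 and the proof of (iii) do not depend on that choice.

**Remark 4.2** – For $n\ge3$ and $T>T_n$, Theorem 2.1 still gives data $u_0\le0$, $v_0=0$ whose linear solution crosses the threshold before $T$. The explicit formula then ceases to solve $\mathcal P_0$. However, the integral in (4.4) stays bounded, and no loss of uniqueness is claimed in these dimensions.

## 5. Comparison theorems and a priori estimates

Let $f\in C^1(\mathbb R)$, and add a bounded applied current $I(x,t)$ to the right side of the first equation of (1.1). Let $U$ be an interval of positive length. Say that *comparison holds in $U$ up to the time $T$* if, for any two solutions in $\Omega_T$ whose potentials take values in $U$,

$$
u_0\le\tilde u_0,\quad v_0\ge\tilde v_0,\quad I\le\tilde I\qquad\Longrightarrow\qquad u\le\tilde u\ \text{ in }\Omega_T. \tag{5.1}
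$$

The inequality between $v_0$ and $\tilde v_0$ is not propagated. For this reason (5.1) cannot be iterated, and it may have a finite life span.

**Theorem 5.1** – *Let $n\ge1$, and suppose that $k=\sup_U(-f')$ is finite. Then comparison holds in $U$ up to the time $T$ if and only if $T\le T_n(k)$. In particular, it holds for all times if and only if $n\le3$ and $f'\ge2\sqrt b-\beta$ on $U$.*

**Proof** – Let $T\le T_n(k)$ and $w=\tilde u-u$. By (2.5),

$$
w=K_0*(\tilde u_0-u_0)+K_1*(v_0-\tilde v_0)+K_0\otimes(\tilde I-I)+K_0\otimes(qw),
$$

where $q=k+\int_0^1f'(u+\theta w)\,d\theta$ is bounded and non-negative. The first three terms are non-negative by Theorem 2.1. So the negative part of $w$ satisfies

$$
\|w^-(t)\|_\infty\le C\int_0^t\|w^-(\tau)\|_\infty\,d\tau,
$$

and therefore $w\ge0$.

Let $T>T_n(k)$. Then $K_0(x_1,t_1)<0$ for some $x_1\ne0$ and $t_1<T$. This value depends continuously on $k$. Hence there is an interior point $\bar u$ of $U$ such that the kernel $\bar K_0$, corresponding to $\bar k=-f'(\bar u)$, is also negative at $(x_1,t_1)$. Choose $\psi\in C_c^\infty$, $\psi\ge0$, with $(\bar K_0*\psi)(0,t_1)<0$.

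Let $\bar v(t)$ solve $\bar v'=b\bar u-\beta\bar v$, $\bar v(0)=0$. The pair $(\bar u,\bar v)$ is a solution with the current $I=\bar v-f(\bar u)$. Keep this current and take the data $(\bar u+\theta\psi,0)$, with $\theta>0$. The difference $w$ of the potentials must satisfy

$$
w=\theta\,\bar K_0*\psi+\bar K_0\otimes N(w),\qquad N(w)=f(\bar u+w)-f(\bar u)+\bar kw .
$$

Since $N(0)=N'(0)=0$, for small $\theta$ the contraction principle gives a solution with $w=\theta\,\bar K_0*\psi+o(\theta)$, uniformly in $\Omega_T$. Then $\bar u+w$ takes values in $U$ and $w(0,t_1)<0$. This contradicts (5.1).

The last assertion follows from Theorem 2.2 (ii). ∎

For the cubic model without current, the same kernel gives the earliest time at which a positive stimulus can be followed by an undershoot.

**Theorem 5.2** – *Let $n\ge1$, $I=0$, and let $f$ be given by (1.2). All solutions with $0\le u_0\le1$ and $v_0=0$ satisfy $u\ge0$ in $\Omega_T$ if and only if $T\le T_n(a)$. In that case, with $k=a$,*

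$$
h_n(t)\int_{\mathbb R^n}e^{-|x-x'|^2/4t}\,u_0(x')\,dx'\ \le\ u(x,t)\ \le\ 1\qquad\text{in }\Omega_T. \tag{5.2}
$$

**Proof** – Let $T\le T_n(a)$, and suppose that $u\le1$ up to a time $t_0\ge0$. Since $u_t-\Delta u$ is bounded, $u\le1+a$ on a further interval whose length does not depend on $t_0$. Up to the end of that interval, $F=u^2(a+1-u)\ge0$. So (2.5) and (2.7) give the lower bound in (5.2), and then $v\ge0$. Consequently $u_t-\Delta u\le f(u)$, and the scalar comparison principle gives $u\le1$ there. Finitely many such steps reach $T$.

For $T>T_n(a)$, apply the second part of the preceding proof with $\bar u=0$. In that case $\bar k=a$ and $I=0$. ∎

Finally, the a priori estimates for $u$ in [1, 2] can be given optimal constants. Here $\|\cdot\|$ is the supremum norm, and $m_0,m_1$ are the elementary functions (2.8).

**Theorem 5.3** – *Let $n\ge1$ and $t>0$. The estimate*

$$
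\|u(\cdot,t)\|\le m_0(t)\,\|u_0\|+m_1(t)\,\|v_0\|+\|F\|\int_0^tm_0(\tau)\,d\tau \tag{5.3}
$$

*holds for all solutions of (2.1) if and only if $t\le T_n$. In that case none of its three coefficients can be lowered.*

**Proof** – For $t\le T_n$ the kernels in (2.5) are non-negative, which gives (5.3). Equality holds when $u_0$, $-v_0$ and $F$ are non-negative constants.

For $t>T_n$ take zero data and $F(x,\tau)=\operatorname{sign}K_0(x,t-\tau)$. The kernel is negative on a non-empty open subset of $\Omega_t$. Hence

$$
u(0,t)=\iint_{\Omega_t}|K_0|\,dx\,d\tau>\int_0^tm_0(\tau)\,d\tau. \qquad ∎
$$

In particular, let $n\le3$, $k>0$ and $\beta\ge k+2\sqrt b$. Then (5.3) holds for all $t$, and by (2.3) the best time-independent coefficient of $\|F\|$ is

$$
\int_0^\infty m_0\,dt=\frac{\beta}{k\beta+b}<\frac1k .
$$

In this range it replaces the constant $\frac1k+\frac{\pi\sqrt b\,(k+\beta)}{2(k\beta)^{3/2}}$ obtained for $n=1$ in [2, formula (30)].
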